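# THE COST OF DIMENSION IN TANGENT-SPACE REGRESSION ON HADAMARD MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tangent-space regression on a $d$-dimensional Hadamard manifold expands each tangent coordinate in $q$ scalar functions. In Euclidean space, bounded responses give squared error $O(q/n)$, whatever the value of $d$. We determine what replaces this rate under bounded nonpositive curvature. We consider realizable models, responses in a ball of radius $B$, curvature in $[-\Lambda^2,0]$ and a fixed confidence level. Put $\kappa=\sinh(\Lambda B)/(\Lambda B)$. For a fixed nonconstant Fourier dictionary, the minimax squared error on the worst manifold is

$$\frac{B^2}{n}\exp\Big\{(2+o(1))\sqrt{\log\kappa\,\log d}\Big\}$$

when $\kappa\to\infty$, $\log\kappa=o(\log d)$, $n\ge d^{50}$ and $\log\log n=o(\log d)$. For fixed, sufficiently large $\kappa$ and the same sample sizes, the cost of dimension is $\exp(\Theta(\sqrt{\log d}))$. Intrinsic least squares, at any deterministic $\ell_1$ penalty level, instead has a worst-case cost at least linear in $d$. The hard manifolds depend on $n$ and $d$, and the optimal estimator is not claimed to be computationally efficient.

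## 1 INTRODUCTION

A manifold-valued regression curve can be modeled as the exponential image of a tangent field at a reference point. If each of the $d$ tangent coordinates is expanded in the same $q$ functions, the model has $K=qd$ coefficients. The two factors play different roles. The first measures temporal complexity, while the second is imposed by the response space and may be very large.

Anonymous (2027), called the source paper below, proves oracle inequalities for penalized intrinsic fits of such models. Its explicit squared-error bound, which needs an additional geodesic closure condition, is proportional to $K/n$. There are reasons to suspect that $q/n$ is the true order. It is the Euclidean rate, and Fréchet means have dimension-free error in nonpositive curvature (Le Gouic et al., 2023; Schötz, 2026). The source paper's own Table 5 points the same way. With $d=21$, $q=5$, $n=160$ and noise magnitude $0.25$, its unpenalized error is $0.0448$, while $0.25\sqrt{q/n}=0.0442$. We therefore ask: *how much of the factor $d$ can be removed when only the curvature is bounded?*

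Almost all of it can be removed, but an unbounded factor remains. The exponential map can magnify one direction about $\kappa$ times more than another. Fine details of the parameter can therefore mask details that are $\kappa$ times coarser, provided the fine details carry enough entropy. They can be masked in turn by still finer ones. A cascade of $L$ scales needs dimension about $\kappa^{L^2}$ and raises the squared error to about $\kappa^{2L}/n$. We construct this cascade and show that no manifold does substantially worse.

**Contributions.** For realizable models with bounded responses, we prove:

(i) **a subpolynomial upper bound.** For a fixed bounded orthonormal dictionary and fixed $\Lambda B$, some estimator has squared error $d^{o(1)}B^2/n$ whenever $n\le e^d$. Geodesic closure is not needed (Theorem 1).

(ii) **a lower bound for all estimators.** For Fourier dictionaries with $\Lambda B$, $d$ and $n$ sufficiently large, the cost of dimension exceeds every power of $\log d$. As $\kappa$ grows in the regime of the abstract, the two bounds share the leading constant in the exponent (Theorem 2 and Corollary 3).

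(iii) **a separation from intrinsic least squares.** Under the conditions of (ii), the source paper's $\ell_1$-penalized estimator pays a factor linear in $d$ at every deterministic penalty level (Theorem 4).

Section 2 defines the model and Section 3 states the results. Appendix A discusses earlier work, and Appendices B–F contain the proofs.

## 2 TANGENT-SPACE REGRESSION WITH A COORDINATE DICTIONARY

Let $\mathcal M$ be a $d$-dimensional Hadamard manifold with distance $\mathsf d$. Fix $p\in\mathcal M$, and let $\mathcal B$ be the closed ball of radius $B$ about $p$. We observe independent copies $(T_i,Y_i)$, $i\le n$, of a pair with values in $[0,1]\times\mathcal M$ and known time marginal $\mathbb P_T$.

Given a Borel map $\phi=(\phi_1,\dots,\phi_q):[0,1]\to\mathbb R^q$ and $\beta\in(T_p\mathcal M)^q\cong\mathbb R^K$, define

$$v_\beta(t)=\sum_{k=1}^q\phi_k(t)\beta_k,\qquad \gamma_\beta=\mathrm{Exp}_p\circ v_\beta,\qquad \Theta=\{\beta:\sup_t|v_\beta(t)|\le B\}.$$

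The Fourier dictionary consists of $1$, $\sqrt2\cos 2\pi kt$ and $\sqrt2\sin2\pi kt$ for $1\le k\le(q-1)/2$, with $\mathbb P_T$ uniform. In a fixed orthonormal frame, the source paper's estimator is

$$\hat\beta_\lambda\in\operatorname*{argmin}_{\beta\in\Theta}\Big\{\frac1{2n}\sum_{i=1}^n\mathsf d^2(\gamma_\beta(T_i),Y_i)+\lambda\|\beta\|_1\Big\}.\tag{1}$$

The squared geodesic error is $\mathsf D^2(\hat\gamma,\gamma)=\int\mathsf d^2(\hat\gamma(t),\gamma(t))\,d\mathbb P_T(t)$. The tangent error is the $L_2(\mathbb P_T)$ distance between $\mathrm{Log}_p\hat\gamma$ and $\mathrm{Log}_p\gamma$, and never exceeds $\mathsf D$.

## 3 ASSUMPTIONS AND MAIN RESULTS

### 3.1 ASSUMPTIONS

**Assumption 1 (Curvature).** The sectional curvature on $\mathcal B$ lies in $[-\Lambda^2,0]$.

**Assumption 2 (Dictionary).** The $\phi_k$ are orthonormal in $L_2(\mathbb P_T)$, and $|\phi(t)|^2\le\bar q$ for every $t$.

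**Assumption 3 (Bounded responses and realizability).** Almost surely $Y\in\mathcal B$, and the conditional Fréchet mean of $Y$ given $T$ is $\gamma_{\beta^\star}(T)$ for some $\beta^\star\in\Theta$.

The Fourier dictionary has $\bar q=q$. For squared geodesic loss, these conditions imply Assumptions 1–8 of the source paper. We do not impose its closure condition, Assumption F.3. Let $\mathcal P$ be the set of laws with marginal $\mathbb P_T$ that satisfy Assumption 3, and put

$$a=\Lambda B,\qquad\kappa=\frac{\sinh a}{a},\qquad\zeta=1+2a,$$

with $\kappa=1$ at $a=0$. The letters $c,C$ denote positive absolute constants.

For a given $(\mathcal M,p)$, take the infimum of those $\varepsilon^2$ for which some estimator has $\mathsf D(\hat\gamma,\gamma_{\beta^\star})\le\varepsilon$ with probability at least $9/10$ under every law in $\mathcal P$. Estimators know the manifold and may be randomized. Let $\mathfrak M$ be the supremum of this quantity over $d$-dimensional $(\mathcal M,p)$ satisfying Assumption 1.

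### 3.2 THE MINIMAX RATE

**Theorem 1 (Upper bound).** *Grant Assumptions 1–2 and let $n\ge3$. Put $G=\log(100K\log n)$ and $R=50\sqrt\zeta\,\kappa$. There is a randomized estimator $\hat\beta\in\Theta$ such that, under every law in $\mathcal P$, with probability at least $9/10$,*

$$\mathsf D^2(\gamma_{\hat\beta},\gamma_{\beta^\star})\le C\,\frac{\bar qB^2}{n}\,G^2R^6\exp\big\{2\sqrt{G\log R}\big\}.\tag{2}$$

The lower bounds concern the Fourier dictionary with $q\ge3$, in the range

$$a\ge a_0,\qquad d\ge\kappa^{C_0},\qquad n\ge d^{50},\tag{3}$$

where $a_0$ and $C_0$ are sufficiently large absolute constants.

**Theorem 2 (Lower bound).** *Take the Fourier dictionary with $q\ge3$ and assume (3). There is a $d$-dimensional Hadamard manifold with curvature in $[-\Lambda^2,0]$, and a point $p$, with the following property. For every estimator there is a law in $\mathcal P$ under which, with probability at least $1/4$, the squared tangent error is at least*

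$$\frac{B^2}{n}\cdot\frac{\exp\big\{2\sqrt{\log(c\kappa)\log d}\big\}}{\kappa^7\log d}.\tag{4}$$

**Corollary 3 (Cost of dimension).** *Fix a Fourier dictionary with $q\ge3$. Let $d\to\infty$ with $n\ge d^{50}$ and $\log\log n=o(\log d)$.*

*(i) If $a\ge a_0$ is fixed, then $\log(n\mathfrak M/B^2)\asymp\sqrt{\log d}$.*

*(ii) If $a\to\infty$ and $a=o(\log d)$, then*

$$\log(n\mathfrak M/B^2)=(2+o(1))\sqrt{\log\kappa\,\log d}.$$

*Proof.* We have $G\sim\log d$. In case (ii), $\log R\sim\log(c\kappa)\sim\log\kappa$. In both cases, the logarithms of $G^2R^6$ and $\kappa^7\log d$ are $o(\sqrt{\log\kappa\log d})$. Apply (2) and (4). □

### 3.3 INTRINSIC LEAST SQUARES

**Theorem 4 (Linear cost for the penalized fit).** *Take the Fourier dictionary with $q\ge3$ and assume (3). For every deterministic $\lambda\ge0$, there are a $d$-dimensional Hadamard manifold with curvature in $[-\Lambda^2,0]$, a point $p$, a frame and a law in $\mathcal P$ such that, with probability at least $1/2$, every minimizer in (1) satisfies*

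$$|\hat\beta_\lambda-\beta^\star|^2\ge\frac{B^2}{\kappa^3q^3}\cdot\frac dn.$$

**Remark 1 (Scope).** For estimators with values in $\mathcal B$, the excess risk lies between $\mathsf D^2/2$ and $\zeta\mathsf D^2/2$, by (6) below. Corollary 3 therefore holds for all three criteria of the source paper: squared tangent error, squared geodesic error and excess risk. Theorem 1 applies to hyperbolic space and to positive-definite matrices. Theorems 2 and 4 are worst-case statements and give no lower bound for those particular spaces. The exponent $50$ has not been optimized.

## 4 CONCLUSION

For a fixed Fourier model and a fixed, sufficiently large curvature bound, the cost of dimension in the range of Corollary 3 is $\exp(\Theta(\sqrt{\log d}))$. The dimension-free theory of Fréchet means thus fails to extend even to three basis functions. Counting coefficients nevertheless overstates the minimax error by a factor $d^{1-o(1)}$, and the estimator (1) can lose that entire factor.

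We have not determined the sharp rate for small $\Lambda B$, for symmetric spaces, or under bounds on derivatives of the curvature. It is also open whether an efficient estimator attains (2).

# SUPPLEMENTARY MATERIAL

## A RELATED WORK AND SCOPE OF COMPARISON

**Dimension-free intrinsic estimation.** Le Gouic et al. (2023) and Escande (2024) prove dimension-free bounds for empirical Fréchet means. Schötz (2026) treats weighted means and deduces nonparametric rates for local constant regression. These estimators solve geodesically convex problems. The exponential image of a Fourier model need not be geodesically convex (source paper, Remark F.2), so those results do not give it a parametric rate. We use the bound for a single mean as an ingredient.

**Vector-valued prediction.** The source paper's explicit dimension factor arises from Maurer's (2016) contraction inequality. Feldman (2016), Magen and Shamir (2023), and Schliserman and Koren (2024) construct losses for which empirical minimization or uniform convergence depends on dimension. Theorem 4 borrows their device of storing a labeling in one codeword. Here the loss is fixed to be squared distance, and the manifold performs the decoding. Their convex examples can be learned without dimension dependence by stochastic gradient descent, whereas Theorem 2 constrains every estimator.

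**Proof techniques.** The upper bound uses the information chain rule as in Yang and Barron (1999), and a compressed surrogate for the parameter as in Dong and Van Roy (2018). The additional step is to compress repeatedly, using simulated Fréchet means. Hiding a message by auxiliary randomness comes from Wyner (1975) and Han and Verdú (1993). We analyze it by the standard second-moment method (Ingster & Suslina, 2003). Our metrics extend the convex warped products of Bishop and O'Neill (1969) by letting the warping function vary along the fiber.

## B GEOMETRIC BACKGROUND

The standard comparison estimates (Jost, 2008; source paper, Propositions G.3–G.4) give

$$|u-v|\le\mathsf d(\mathrm{Exp}_pu,\mathrm{Exp}_pv)\le\kappa|u-v|\qquad(|u|,|v|\le B).\tag{5}$$

The first inequality holds for all $u,v$.

For a law $\nu$ on $\mathcal B$, let $\mathcal F_\nu(x)=\frac12\int\mathsf d^2(x,y)\,d\nu(y)$. Its minimizer $\operatorname{bar}\nu$ lies in $\mathcal B$. By Hessian comparison, the Hessian of $\mathcal F_\nu$ on $\mathcal B$ lies between $1$ and $2a\coth2a\le\zeta$. Hence, for $x\in\mathcal B$,

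$$\tfrac12\mathsf d^2(x,\operatorname{bar}\nu)\le\mathcal F_\nu(x)-\mathcal F_\nu(\operatorname{bar}\nu)\le\tfrac\zeta2\mathsf d^2(x,\operatorname{bar}\nu).\tag{6}$$

If $\nu_k$ is the empirical law of $k$ independent draws from $\nu$, then

$$\mathbb E\,\mathsf d^2(\operatorname{bar}\nu_k,\operatorname{bar}\nu)\le8B^2/k.\tag{7}$$

We recall the stability proof of this known bound. The barycenter is $1$-Lipschitz for the Wasserstein distance $W_1$ (Sturm, 2003, Theorem 6.3). Replacing one draw therefore moves it by at most $2B/k$. The loss is $2B$-Lipschitz, so exchangeability gives

$$\mathbb E\mathcal F_\nu(\operatorname{bar}\nu_k)\le\mathbb E\mathcal F_{\nu_k}(\operatorname{bar}\nu_k)+4B^2/k\le\mathcal F_\nu(\operatorname{bar}\nu)+4B^2/k.$$

Now apply (6).

## C PROOF OF THE UPPER BOUND

### C.1 A finite Bayesian problem

Rescale so that $B=1$. Orthonormality gives $\|v_\beta\|_{L_2}=|\beta|$, so $\Theta$ lies in the unit ball. Put

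$$r=\lceil16\bar q\log(2q)\rceil,\quad L=1+\big\lceil\sqrt{G/\log R}\big\rceil,\quad n_0=\lfloor n/L\rfloor,\quad\rho_l^2=\frac{10rR^{2l}}{n_0}.$$

We have $rL\le C\bar qG^2$ and $R^{2L}\le R^4e^{2\sqrt{G\log R}}$. By (5), it suffices to achieve $|\hat\beta-\beta^\star|\le6\rho_L$. If $n<L$ or $\rho_L\ge1$, the estimator $0$ already satisfies (2), so we exclude these cases.

Let $\eta=\min\{\rho_0^2,1/4\}$. Partition $[0,1]$ into finitely many Borel cells, on each of which the values of $\phi$ have diameter at most $\eta$. Let $\bar T$ be a fixed representative of the cell containing $T$. Round $Y$ to a point $\bar Y$ of a finite $\eta$-net of $\mathcal B$. Write $D_i=(\bar T_j,\bar Y_j)_{j\le i}$.

Draw the law $P$ from an arbitrary finitely supported prior on $\mathcal P$, so that $\beta^\star$ is random. A *surrogate at time $i$* is a finitely valued random element $U$ of $\Theta$, generated from $(P,D_i)$ and independent randomness. Its *distortion* is $\mathbb E|U-\beta^\star|^2$. Its *cost* is the conditional mutual information $I(U;P\mid D_i)$.

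Later observations are independent of $U$ given $(P,D_i)$. For $i'\ge i$, the chain rule therefore gives

$$I(U;P\mid D_i)=I(U;P\mid D_{i'})+\sum_{j=i}^{i'-1}I(U;\bar T_{j+1},\bar Y_{j+1}\mid D_j).\tag{8}$$

In particular, a surrogate remains one at later times, and its cost does not increase.

### C.2 Compressing a surrogate

**Lemma C.1.** *Let $\rho_0\le\rho\le1$. Suppose a surrogate at time $i$ has distortion at most $\rho^2$ and cost at most $J$. Then some surrogate at time $i+n_0$ has distortion at most $R^2\rho^2$ and cost at most $10rJ/(n_0\rho^2)$.*

*Proof.* Call the given surrogate $U$. By (8), there is $j\in[i,i+n_0)$ whose summand is at most $J/n_0$. Write $(T,Y)$ for observation $j+1$. The time $T$ is independent of $(P,U,D_j)$. Thus

$$\iota(t):=I(U;\bar Y\mid D_j,\bar T=t)\quad\text{satisfies}\quad\mathbb E\iota(\bar T)\le J/n_0.$$

Let $\nu_t$ be the conditional law of $\bar Y$ given $(U,D_j)$ and $\bar T=t$. Set $e(t)=\mathbb E\,\mathsf d^2(\gamma_U(t),\operatorname{bar}\nu_t)$.

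*Step 1: the predictive means are close to the surrogate.* Put $x=\gamma_U(\bar T)$ and $x'=\operatorname{bar}\nu_{\bar T}$. The lower bound in (6), followed by removal of the rounding, gives

$$\mathbb Ee(\bar T)\le\mathbb E[\mathsf d^2(x,Y)-\mathsf d^2(x',Y)]+8\eta.$$

Given $(P,U,D_j,T)$, the points $x,x'$ are fixed and $Y$ has Fréchet mean $\gamma_{\beta^\star}(T)$. Minimality of this mean, the upper bound in (6), and (5) yield

$$\mathbb Ee(\bar T)\le\zeta\,\mathbb E\,\mathsf d^2(x,\gamma_{\beta^\star}(T))+8\eta\le2\zeta\kappa^2(\rho^2+\eta^2)+8\eta\le12\zeta\kappa^2\rho^2.$$

*Step 2: choice of times.* There are deterministic representatives $t_1,\dots,t_r$ with

$$\frac1r\sum_s\phi(t_s)\phi(t_s)^\top\succeq\frac14I,\qquad\frac1r\sum_s\iota(t_s)\le\frac{5J}{n_0},\qquad\frac1r\sum_se(t_s)\le60\zeta\kappa^2\rho^2.\tag{9}$$

To see this, draw them independently from the law of $\bar T$. Each of the last two conditions fails with probability at most $1/5$, by Markov's inequality.

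For the first, we use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $q\times q$ matrices of norm at most $\bar q$. If its mean is at least $uI$, then the sum is at least $uI/2$ except with probability $qe^{-u/(8\bar q)}$. Since $\eta\le1/4$, we may take $u=r/2$. The first condition thus fails with probability at most $1/2$, and the three failure probabilities sum to less than one.

*Step 3: the new surrogate.* Given $(U,D_j)$, simulate $k=\lceil\rho^{-2}\rceil$ points from each $\nu_{t_s}$, all independently. Let $w_s$ be the logarithm at $p$ of the empirical Fréchet mean of the $s$-th group. By (5) and (7),

$$\mathbb E|w_s-v_U(t_s)|^2\le2e(t_s)+16\rho^2.$$

Let $U'$ minimize $\sum_s|v_\beta(t_s)-w_s|^2$ over $\Theta$, with a fixed choice among ties. Since $U$ is feasible, the triangle inequality and (9) give

$$\mathbb E|U'-U|^2\le\frac{16}r\sum_s\mathbb E|w_s-v_U(t_s)|^2\le16\cdot136\,\zeta\kappa^2\rho^2.$$

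Because $\sqrt{16\cdot136}+1<50$, the distortion of $U'$ is at most $R^2\rho^2$.

*Step 4: its cost.* Given $D_j$, the simulated points depend on $P$ only through $U$, and they are independent given $U$. A point drawn from $\nu_{t_s}$ carries conditional information $\iota(t_s)$ about $U$. Data processing and subadditivity of entropy give

$$I(U';P\mid D_j)\le k\sum_s\iota(t_s)\le\frac{10rJ}{n_0\rho^2}.$$

Thus $U'$ has the required properties at time $j$, and hence at time $i+n_0$. □

### C.3 Proof of Theorem 1

Choose a $\rho_0$-net $\mathcal N\subset\Theta$ with at most $(3/\rho_0)^K\le n^{K/2}$ points. Rounding $\beta^\star$ to $\mathcal N$ gives a surrogate at time zero with distortion at most $\rho_0^2$ and cost at most $\frac K2\log n$.

Apply Lemma C.1 with $\rho=\rho_0,\dots,\rho_{L-1}$. Step $l$ multiplies the cost bound by $R^{-2l}$. We obtain a surrogate $U$ at time $n$ with distortion at most $\rho_L^2$ and

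$$I(U;P\mid D_n)\le\tfrac K2(\log n)R^{-L(L-1)}\le\tfrac K2(\log n)e^{-G}=\tfrac1{200}.$$

Draw $\tilde U$ from the conditional law of $U$ given $D_n$. This uses only the data and the prior. By Pinsker's inequality, the laws of $(P,D_n,U)$ and $(P,D_n,\tilde U)$ are within $1/20$ in total variation. Hence $|\tilde U-\beta^\star|>5\rho_L$ has probability at most $1/25+1/20<1/10$. Rounding $\tilde U$ to $\mathcal N$ gives a rule whose Bayes probability of error above $6\rho_L$ is less than $1/10$.

The rounded sample space and $\mathcal N$ are finite and do not depend on the prior. By von Neumann's minimax theorem, every finite subset of $\mathcal P$ admits a randomized rule with all failure probabilities at most $1/10$. Randomized rules form a compact set, on which each failure probability is continuous. The finite intersection property gives one rule that works on all of $\mathcal P$. □

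## D CONSTRUCTION OF THE MANIFOLDS

From now on rescale so that $\Lambda=1$ and $B=a$, and put $S=a-2$. We first fix the absolute constants $\Delta$ and $C_1$ introduced below, then $C_0$, and finally $a_0$. Since $\kappa\ge e^{a/2}$ for large $a$, we can choose $C_0$ so that every factor $e^{Ca}$ below is at most $d$.

### D.1 From convex potentials to exponential maps

Write points of $\mathbb R^d$ as $(s,z)\in\mathbb R\times\mathbb R^{d-1}$, and let $\nabla$ act on $z$. A *potential* is a function $W(s,z)$ that vanishes for $s\notin[1,S-2]$, is smooth apart from jumps at finitely many values of $s$, and satisfies

$$W(s,0)=0,\qquad\nabla W(s,0)=0,\qquad0\preceq\nabla^2W\preceq I.$$

Its trajectory $z_u$ solves $z''=\nabla W(s,z)$ with $z(0)=0$ and $z'(0)=u$.

**Lemma D.1.** *Let $W$ be a potential and $0<h\le e^{-Ca}$. There is a Hadamard metric on $\mathbb R^d$ with curvature in $[-1,0]$ that is Euclidean for $s<1$ and for $s>S-2$. With $p=0$, it satisfies $\mathsf d(p,(S,0))=S$. For $|u|\le2h$, the point $(s,z)=\mathrm{Exp}_p(S(1,u))$ obeys*

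$$|s-S|\le e^{Ca}h^2,\qquad|z-z_u(S)|\le e^{Ca}h^3.$$

*Proof.* Choose a smooth function $\vartheta(s)\in[0,1]$ that vanishes near the jumps and equals one outside a set of length $h^2$. Define

$$N=1+\vartheta W,\qquad\mathsf g=N^2ds^2+|dz|^2.$$

Convexity gives $N\ge1$, so $\mathsf g$ is complete. In the coframe $\theta^0=N\,ds$, $\theta^i=dz^i$, the connection forms are $\omega^0{}_i=N_i\,ds$ and $\omega^i{}_j=0$. The curvature forms are therefore

$$\Omega^0{}_i=-\sum_j\frac{N_{ij}}N\,\theta^0\wedge\theta^j,\qquad\Omega^i{}_j=0.$$

Every two-plane has an orthonormal basis $e$, $\cos\varphi\,N^{-1}\partial_s+\sin\varphi\,e'$, with $e,e'$ in the $z$-directions. Its curvature is $-\cos^2\varphi\,\nabla^2N(e,e)/N\in[-1,0]$. The axis $z=0$ is a unit-speed geodesic.

The geodesic with initial velocity $(1,u)$ satisfies

$$\ddot z=N\dot s^2\vartheta\nabla W,\qquad N^2\dot s^2+|\dot z|^2=1+|u|^2.$$

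Since $N\dot s^2\le2$ and $|\nabla W|\le|z|$, Grönwall's inequality gives $|z|+|\dot z|\le e^{Ca}h$ up to time $a$. Consequently $N$ and $\dot s$ are $1+O(e^{Ca}h^2)$, and we may use $s$ as the parameter:

$$\frac{dz}{ds}=\frac{\dot z}{\dot s},\qquad\frac{d\dot z}{ds}=N\dot s\,\vartheta\nabla W(s,z).$$

The right sides differ from $\dot z$ and $\nabla W(s,z)$ by terms whose norms have integral at most $e^{Ca}h^3$. Since $\nabla W$ is $1$-Lipschitz in $z$, a second use of Grönwall's inequality gives $|z(s)-z_u(s)|\le e^{Ca}h^3$. At geodesic time $S$ we have $|s-S|\le e^{Ca}h^2$. The bound $|z_u'|\le e^{Ca}h$ completes the proof. □

Segments in the half-space $s>S-2$ are geodesics. For a bounded law supported there, the Euclidean mean is therefore a critical point of $\mathcal F_\nu$, and so equals the Fréchet mean.

**Lemma D.2.** *Let finitely many smooth Euclidean paths $z_i(s)$ stay at mutual distance at least $\delta(s)>0$, with $\delta$ smooth. Let $\Phi_i(s)$ be smooth vectors with $|\Phi_i|\le\tau\delta$. There is a smooth $V(s,z)$, supported within distance $\delta/2$ of the paths, such that*

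$$\nabla V(s,z_i)=\Phi_i,\qquad|V|\le C\tau\delta^2,\qquad|\nabla V|\le C\tau\delta,\qquad\|\nabla^2V\|\le C\tau.$$

*Proof.* Fix a smooth function $\psi$ equal to one near zero and to zero on $[1/5,\infty)$. Take

$$V=\sum_i\psi(|z-z_i|^2/\delta^2)\,\langle\Phi_i,z-z_i\rangle.$$

The summands have disjoint supports. Differentiating one of them gives the bounds, with constants independent of dimension. □

### D.2 Amplification

Let $\Delta$ be a large absolute constant. Split $[1,S-2]$ into consecutive intervals $I_1,I_2,I_3$, where $I_1$ and $I_3$ have length $\Delta$. Set

$$(k_x,k_y)=\begin{cases}(1/4,1/4)&\text{on }I_1\cup I_3,\\(0,1)&\text{on }I_2,\\(0,0)&\text{elsewhere.}\end{cases}$$

Let $f_x,f_y$ solve $f''=kf$, $f(0)=0$, $f'(0)=1$, with the respective coefficients. The ratio $\ell=f'/f$ satisfies $\ell'=k-\ell^2$ and $\ell(1)=1$. Thus $0<\ell\le1$ on $[1,S]$, and $\ell\ge1/2$ on $I_1$.

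On $I_1$ we have $f_x=f_y$. At the end of $I_2$, whose length is $a-5-2\Delta$,

$$\frac{f_y}{f_x}=\frac{\cosh|I_2|+\ell_1\sinh|I_2|}{1+\ell_1|I_2|}$$

for some $\ell_1\in[1/2,1]$. Over the first $u$ units of $I_3$, each function is multiplied by between $\cosh(u/2)$ and $3\cosh(u/2)$. Over $[S-2,S]$, each is multiplied by between $1$ and $3$. Hence $F=f_x(S)$ and $A=f_y(S)/f_x(S)$ satisfy

$$1\le F\le Ca,\qquad c\kappa\le A\le C\kappa,\qquad\frac1{27}\le\frac{f_y}{Af_x}\le27\ \text{ on }I_3.\tag{10}$$

The last bound does not depend on $\Delta$.

### D.3 The cascade

Put

$$L=\big\lfloor\sqrt{\log d/\log A}\big\rfloor-2,\qquad d_0=1,\qquad d_{l+1}=\lceil A^{2(L-l)}\rceil d_l\quad(0\le l<L).$$

By (3), $A\ge8$ and $L\ge1$. Also

$$3+2\sum_{l=0}^Ld_l\le8\cdot2^LA^{L(L+1)}\le A^{(L+2)^2}\le d.$$

We may therefore write $z=(w,x,y)$, with $w\in\mathbb R^2$ and blocks $x_l,y_l\in\mathbb R^{d_l}$ for $0\le l\le L$. Unused coordinates are appended to $x$ and set to zero.

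Let $\mathcal C_0=\{\pm1\}$. For $l\ge1$, choose $\mathcal C_l\subset\{\pm1\}^{d_l}$ with at least $e^{d_l/8}$ words and pairwise Hamming distances at least $d_l/4$. Such codes exist by greedy selection and Hoeffding's inequality. A message is $\omega=(\omega_0,\dots,\omega_L)\in\prod_l\mathcal C_l$. By convention, $\omega_{L+1}=\omega_L$ and $\mathcal C_{L+1}=\mathcal C_L$.

Divide $[0,1]$ into $m$ equal time blocks. For each level $l$ and block $j$, fix a *key map*

$$\sigma_{l,j}:\mathcal C_{l+1}\to\{\pm1\}^{d_l}.$$

Given $\mu\in(0,1)$, call a time *good* if it is at least $\mu/(2m)$ from the endpoints of its block. The other times have total measure $\mu$.

For $\epsilon>0$, let $\epsilon_l=\epsilon A^{-l}$, $h=C_1m\epsilon/\mu$ and $w(t)=h(\cos2\pi t,\sin2\pi t)$. Define

$$v_\omega(t)=S\Big(1,\ w(t),\ \big(\epsilon_l\omega_l/\sqrt{d_l}\big)_l,\ 0\Big).\tag{11}$$

These fields use only the first three Fourier functions. Put $o(t)=(S,Fw(t),0,0)$. For $t$ in block $j$, abbreviate $\sigma_l=\sigma_{l,j}(\omega_{l+1})$ and define

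$$\gamma^0_\omega(t)=o(t)+F\Big(0,\ 0,\ \big(\epsilon_l\,\omega_l\odot\sigma_l/\sqrt{d_l}\big)_l,\ \big(\epsilon_l\sigma_l/\sqrt{d_l}\big)_l\Big),$$

where $\odot$ is the coordinatewise product. In this curve, each word is masked by signs computed from the next word.

**Proposition D.3.** *Suppose $h\le e^{-Ca}$. For any key maps, there is a metric as in Lemma D.1 for which $\gamma_\omega=\mathrm{Exp}_p\circ v_\omega$ satisfies, for every $\omega$,*

$$|\gamma_\omega(t)-\gamma_\omega^0(t)|\le\begin{cases}e^{Ca}h^2&\text{at good times},\\e^{Ca}(h^2+\epsilon)&\text{at all times}.\end{cases}$$

*Proof.* Start from

$$W_0=\tfrac12k_x(|w|^2+|x|^2)+\tfrac12k_y|y|^2.$$

To make a coordinate follow the path $f(s)\eta(s)$, we must add the force $f(\eta''+2\ell\eta')$. Fix a block $j$. We prescribe paths for $(x,y)$ and supply the forces through a function $V_j(s,x,y)$ that vanishes off $I_1\cup I_3$. On each of these two intervals, let $g$ increase smoothly from $0$ to $1$, be constant near the endpoints, and satisfy $|g'|+|g''|\le C/\Delta$.

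*Writing the keys.* On $I_1$ prescribe

$$x_l=f_x\epsilon_l\omega_l/\sqrt{d_l},\qquad y_l=f_y\,g\,\epsilon_{l+1}\sigma_l/\sqrt{d_l}.$$

Group the variables as $(x_l,y_{l-1})$ for $1\le l<L$, and $(x_L,y_{L-1},y_L)$. The path in group $l$ depends only on $\omega_l$. Distinct paths in that group are at least $\delta=f_x\epsilon_l$ apart, and their forces are at most $C\delta/\Delta$. Apply Lemma D.2 in each group, and let $V_j$ be the sum.

*Amplifying the keys.* On $I_2$ add no force. At the start of $I_3$, each scalar pair has the form

$$(x_{l,k},y_{l,k})=\frac{\epsilon_l}{\sqrt{d_l}}\Big(f_x\eta_1,\frac{f_y}A\eta_2\Big),\qquad(\eta_1,\eta_2)=(\omega_{l,k},\sigma_{l,k}).$$

*Applying the keys.* On $I_3$, keep the points $\eta=(\pm1,1)$ fixed. Rotate the points $(\pm1,-1)$ about $(0,-1)$ through the angle $\pi g$. The four paths stay at least one unit apart, and the final map is $(\eta_1,\eta_2)\mapsto(\eta_1\eta_2,\eta_2)$. By (10), the corresponding paths of $(x_{l,k},y_{l,k})$ are at least $\delta=f_x\epsilon_l/(27\sqrt{d_l})$ apart, with forces at most $C\delta/\Delta$. Apply Lemma D.2 to each pair, and again let $V_j$ be the sum.

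In both stages the groups use disjoint variables, so the Hessian is block diagonal. The sum of $\delta^2$ over groups is at most $2f_x^2\epsilon^2$. Taking $\Delta$ large gives

$$\|\nabla^2V_j\|\le1/8,\qquad|\nabla V_j|\le f_x\epsilon,\qquad|V_j|\le f_x^2\epsilon^2.$$

*Joining the time blocks.* The arcs traced by $w(t)$ at good times of different blocks are at least $cC_1\epsilon$ apart. Choose smooth cutoffs $\chi_j:\mathbb R^2\to[0,1]$ with disjoint supports avoiding the origin. Require $\chi_j=1$ near the $j$-th arc and $\|\nabla^i\chi_j\|\le C(C_1\epsilon)^{-i}$ for $i=1,2$. Set

$$W=W_0+\sum_j\chi_j(w/f_x)\,V_j(s,x,y).$$

The added term has Hessian norm at most $1/8+C/C_1\le1/4$ for large $C_1$. It is present only where $\nabla^2W_0=I/4$, and it vanishes near $w=0$. Thus $W$ is a potential.

At a good time $t$, the prescribed paths, together with $w=f_x(s)w(t)$, solve the trajectory equation. They end at $\gamma^0_\omega(t)$ when $s=S$. At any time the added force is at most $Cf_x\epsilon$, so Grönwall's inequality places the endpoint within $e^{Ca}\epsilon$ of $o(t)$. Lemma D.1 gives both estimates. □

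## E PROOF OF THE MINIMAX LOWER BOUND

In this appendix and the next, $o(1)$ tends to zero as $a\to\infty$, uniformly over (3).

*Step 1: the laws.* In Appendix D take

$$m=d^4,\qquad\mu=d^{-6},\qquad b=(8L+12)^{-1/2},\qquad\epsilon=\frac{bA^L}{8F\sqrt n}.$$

Then $\epsilon^2\le d/n$ and $h\le d^{11}/\sqrt n$. Proposition D.3 applies, and the fields (11) have norm at most $a$. Since $n\ge d^{50}$,

$$\int_0^1|\gamma_\omega-\gamma_\omega^0|^2dt\le\frac{d^{46}}{n^2}+\frac{4\mu d^3}n\le\frac5{d^3n}.\tag{12}$$

Moreover, $\gamma_\omega(t)$ and $\gamma^0_\omega(t)$ are always within $b/(2\sqrt d)$ of $o(t)$.

Assign the amplitude $b/\sqrt{d_l}$ to each coordinate of $x_l$ and $y_l$, and $b/\sqrt d$ to every other coordinate. Define $P_\omega$ as follows. Given $T=t$, the coordinates of $Y-o(t)$ are independent and equal to plus or minus their amplitudes. Their probabilities are chosen so that $Y$ has Euclidean mean $\gamma_\omega(t)$.

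We have $|Y-o(t)|^2\le b^2(2L+3)=1/4$. Hence $Y$ lies in the Euclidean half-space and $\mathsf d(p,Y)\le S+Fh+1/2\le a$. Therefore $P_\omega\in\mathcal P$, with regression field $v_\omega$.

Define $P^0_\omega$ in the same way with mean $\gamma_\omega^0$. Two random signs with means $u,u'\in[-1/2,1/2]$ have Kullback–Leibler divergence at most $2(u-u')^2$. By (12),

$$\mathrm{KL}\big(P_\omega^{\otimes n}\,\|\,(P^0_\omega)^{\otimes n}\big)\le\frac{2nd}{b^2}\cdot\frac5{d^3n}=o(1).\tag{13}$$

Let $P_\pm$ and $P^0_\pm$ be the corresponding mixtures of $n$-sample laws, with $\omega_0=\pm1$ and the other words independent and uniform.

*Step 2: choice of keys.* Under $P_\omega^0$, the signs at level $l$ have means $\theta_l\omega_{l,k}\sigma_{l,k}$ and $\theta_l\sigma_{l,k}$, where

$$\theta_l=\frac{F\epsilon_l}b=\frac{A^{L-l}}{8\sqrt n}.$$

Condition on the times, and let $n_j$ be the number in block $j$. Let $Q$ make all signs unbiased. Expanding the squared likelihood ratio gives

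$$1+\chi^2(P_\pm^0\|Q)=\mathbb E_{\omega,\omega'}\prod_{l=0}^LH_l,$$

where $\omega,\omega'$ are independent messages from the mixture and

$$H_l=\prod_{j,k}\big[(1+\theta_l^2\omega_{l,k}\omega'_{l,k}s_{ljk})(1+\theta_l^2s_{ljk})\big]^{n_j},\qquad s_{ljk}=\sigma_{l,j}(\omega_{l+1})_k\,\sigma_{l,j}(\omega'_{l+1})_k.$$

Choose all entries of all key maps independently and uniformly. For fixed $\omega,\omega'$, the factors $H_l$ are then independent.

If $\omega_{l+1}\ne\omega'_{l+1}$, the $s_{ljk}$ are independent uniform signs. Using $1+u\le e^u$,

$$\mathbb E_{\rm keys}H_l\le\prod_{j,k}\cosh(2n_j\theta_l^2)\le\exp\Big(2d_l\theta_l^4\sum_jn_j^2\Big).$$

If $\omega_{l+1}=\omega'_{l+1}$, then $H_l\le\exp(2nd_l\theta_l^2)$. This exponent is at most $d_{l+1}/32$ for $l<L$, and equals $d_L/32$ for $l=L$. A coincidence $\omega_l=\omega_l'$ with $1\le l\le L$ thus contributes a factor at most $e^{d_l/16}$. These coincidences are independent and have probabilities at most $e^{-d_l/8}$. Consequently

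$$\mathbb E_{\rm keys}[1+\chi^2(P^0_\pm\|Q)]\le\exp\Big(\Xi+\sum_{l=1}^Le^{-d_l/16}\Big),\qquad\Xi=2d\theta_0^4\sum_jn_j^2.$$

The sum over $l$ is $o(1)$ because $d_l\ge A^{2l}$. Since $n\theta_0^2\le d$, averaging over the times gives

$$\mathbb E\,\Xi\le2d^3(1/n+1/m)\le4/d.$$

Thus $\Xi\le d^{-1/2}$ outside an event of probability $o(1)$. Using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the distances $\mathrm{TV}(P_\pm^0,Q)$ have mean $o(1)$ over keys and times. Some deterministic choice of keys therefore has $\mathrm{TV}(P^0_+,P^0_-)=o(1)$ for the joint laws of times and responses.

*Step 3: testing.* Fix these keys and the resulting manifold. By (13) and Pinsker's inequality, $\mathrm{TV}(P_+,P_-)\le1/2$ once $a_0$ is large. Every test of $\omega_0$ then errs with probability at least $1/4$ under some $P_\omega$.

Fields with different values of $\omega_0$ are at least $2S\epsilon$ apart in $L_2$. So every estimator has tangent error at least $S\epsilon$, with probability at least $1/4$, under some $P_\omega$. Finally, (10) and the definition of $L$ give

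$$(S\epsilon)^2\ge\frac{cA^{2L}}{Ln}\ge\frac{c\exp\{2\sqrt{\log A\log d}\}}{nA^6\log d}.$$

Since $A\asymp\kappa$ and $B^2=a^2=o(\kappa)$, this implies (4) and proves Theorem 2. □

## F PROOF OF THE LEAST-SQUARES LOWER BOUND

Put

$$m=\lfloor(d-4)/8\rfloor,\qquad\alpha=\tfrac1{16}\sqrt{m/n},\qquad\lambda_0=\frac{\alpha}{8\sqrt K}.$$

Since $B^2=o(\kappa)$, it suffices to prove a squared error of at least $cd/(\kappa^2q^3n)$.

**Case 1: $\lambda\le\lambda_0$.** Use the construction of Proposition D.3 with a single group $(x,y)\in\mathbb R^{d-4}\times\mathbb R$ and no added force on $I_3$. Take

$$\epsilon=\frac\alpha{FA},\qquad\mu=d^{-3},\qquad h=\frac{C_1m\epsilon}\mu\le\frac{d^5}{\sqrt n}.$$

Index $2^m$ separated words $\omega(\sigma)\in\{\pm1\}^{d-4}$ by $\sigma\in\{\pm1\}^m$. In block $j$, prescribe $x=f_x\epsilon\,\omega(\sigma)/\sqrt{d-4}$ and $y=f_yg\epsilon\sigma_j$ on $I_1$. The separation and force bounds are unchanged. Define

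$$v^\star(t)=S(1,w(t),0,0),\qquad v_\sigma(t)=S\big(1,w(t),\epsilon\,\omega(\sigma)/\sqrt{d-4},0\big),$$

with exponential images $\gamma^\star$ and $\gamma_\sigma$. Then $\|v_\sigma-v^\star\|_{L_2}=S\epsilon\le\alpha$.

The trajectory of $v^\star$ stays at $x=y=0$, outside all the bumps. Let $\delta_\sigma=\gamma_\sigma-\gamma^\star$. By Lemma D.1, at good times of block $j$,

$$|\delta_\sigma|^2\le2\alpha^2,\qquad\langle\delta_\sigma,e_y\rangle=\alpha\sigma_j+O(dh^3),$$

and $dh^3=o(\alpha^2)$. At all times, $|\delta_\sigma|\le Cd\alpha$.

Let $Y_i=\gamma^\star(T_i)+\frac12\xi_ie_y$, with independent uniform signs $\xi_i$. This law belongs to $\mathcal P$. The empirical loss of $v_\sigma$ minus that of $v^\star$ is

$$\frac1{2n}\sum_i\big(|\delta_\sigma(T_i)|^2-\xi_i\langle\delta_\sigma(T_i),e_y\rangle\big).\tag{14}$$

Let $Z_j$ be the sum of the $\xi_i$ at good times in block $j$, and choose $\sigma_j$ with $\sigma_jZ_j=|Z_j|$. The variance of $Z_j$ is $V=n(1-\mu)/m$, and $\mathbb EZ_j^4\le4V^2$. Hölder's inequality gives $\mathbb E|Z_j|\ge\sqrt V/2$. By Efron–Stein, $n^{-1}\sum_j|Z_j|$ has variance at most $2/n$. It is therefore at least $4\alpha$ with probability $1-o(1)$. On that event, good times contribute at most $-\alpha^2+o(\alpha^2)$ to (14).

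At the remaining times, the quadratic term has expectation $O(\mu d^2\alpha^2)=o(\alpha^2)$. Given the times, the signs there are independent of $\sigma$. The linear term thus has mean zero and standard deviation $O(d\alpha\sqrt{\mu/n})=o(\alpha^2)$. Hence (14) is at most $-\alpha^2/2$ with probability at least $3/4$.

On this event, suppose some minimizer satisfies $|\hat\beta_\lambda-\beta^\star|\le r$, where

$$r=\frac{\alpha^2}{12\kappa}\sqrt{n/K}\le\alpha.$$

Its penalty differs from that of $v_\sigma$ by at most $2\lambda\sqrt K\alpha\le\alpha^2/4$. Its empirical excess loss is therefore at most $-\alpha^2/4$. Geodesic convexity of the loss implies

$$\sup_{\beta\in\Theta,\ |\beta-\beta^\star|\le r}\frac1n\sum_i\xi_i\psi_i(\beta)\ge\frac{\alpha^2}2,\qquad\psi_i(\beta)=\big\langle e_y,\mathrm{Log}_{\gamma^\star(T_i)}\gamma_\beta(T_i)\big\rangle.\tag{15}$$

Logarithm maps are $1$-Lipschitz, so (5) gives $|\psi_i(\beta)-\psi_i(\beta')|\le\kappa|v_{\beta-\beta'}(T_i)|$. Under this increment condition, Maurer's (2016) inequality bounds the expected supremum by

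$$\frac{\sqrt2\kappa}n\,\mathbb E\sup_{|\beta-\beta^\star|\le r}\sum_i\langle\xi_i',v_{\beta-\beta^\star}(T_i)\rangle\le\sqrt2\,\kappa r\sqrt{K/n},$$

where the $\xi'_i$ are independent uniform vectors in $\{\pm1\}^d$. The supremum is nonnegative because $\psi_i(\beta^\star)=0$. By Markov's inequality, (15) has probability at most $1/4$. With probability at least $1/2$, every minimizer thus has squared error above $r^2\ge cd/(\kappa^2qn)$.

**Case 2: $\lambda>\lambda_0$.** Take $\mathcal M=\mathbb R^d$, $p=0$ and the constant response $Y=\frac a{2\sqrt d}(1,\dots,1)$. If $|\hat\beta_\lambda-\beta^\star|\ge a/(4\sqrt q)$, the claim holds. Otherwise the constraint in (1) is inactive, and at least $3d/4$ of the fitted intercepts are nonzero. The empirical Gram matrix has norm at most $q$, so stationarity gives

$$q\,|\hat\beta_\lambda-\beta^\star|\ge\lambda\sqrt{3d/4}\ge\frac\alpha{10\sqrt q}.$$

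The squared error is at least $cd/(q^3n)$, which proves Theorem 4. □
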